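# How Much Does the Projection in the Monotone Q-Learning Algorithm Help?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The monotone Q-learning algorithm of Kunnumkal and Topaloglu updates one Q-factor at a time and then projects onto the vectors that are monotone in the state. This paper determines how many samples the projection saves. Suppose that there are $n$ states, the transition probabilities are $O(1/n)$, and $T$ state-action pairs are sampled uniformly. We show that the best worst-case mean squared error over all deterministic step-size sequences is $\min\{n/T,\,T^{-1/2}\}$, up to logarithmic factors. Thus, for accuracy $\varepsilon$, the projection saves essentially nothing when $n\le\varepsilon^{-2}$, whereas about $\varepsilon^{-4}$ samples are necessary and sufficient for every larger $n$. Independence of $n$ requires step sizes larger than 1. The exponent is worse than that of isotonic regression, and we show that the projection creates a bias of the same order as the error.

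Keywords: Markov decision processes; Q-learning; stochastic approximation methods; isotonic regression.

## 1 Introduction

The Q-learning algorithm of Watkins and Dayan (1992) solves a Markov decision problem from sampled transitions. It keeps a separate estimate for each state-action pair, so the number of samples that it needs grows linearly with the number of states $n$. In many queueing and replacement problems, the Q-factors are known to be monotone in the state. Kunnumkal and Topaloglu (2008) exploit this by following each update with a Euclidean projection onto the monotone vectors. They prove that the resulting monotone Q-learning algorithm converges, and they observe that its advantage grows with the size of the state space.

This observation raises a question. Does the projection only improve a constant, or does it change how the number of samples depends on $n$? We answer this question for uniform sampling and transition probabilities of order at most $1/n$. The table gives the number of samples needed for root mean squared error $\varepsilon$ in the worst case. The discount factor and the number of actions are fixed, and logarithmic factors are omitted. The first row is the familiar benchmark, and we prove matching upper and lower bounds for the other two.

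| Algorithm | Samples |
|---|---|
| Standard Q-learning | $n\varepsilon^{-2}$ |
| Monotone Q-learning, step sizes in $[0,1]$ | $n+\min\{n\varepsilon^{-2},\varepsilon^{-4}\}$ |
| Monotone Q-learning, unrestricted step sizes | $\min\{n\varepsilon^{-2},\varepsilon^{-4}\}$ |

Both bounds come from the same feature of the projection. When one component is raised, the projection shares the increase with the states above it. It therefore acts as a smoothing kernel whose bandwidth is set by the step size, and it keeps the algorithm stable under step sizes far larger than 1. However, the kernel is one-sided. Positive corrections travel to higher states and negative corrections travel to lower states, so that even unbiased noise tilts every flat piece of the Q-factors.

Earlier analyses of learning algorithms that restore monotonicity after each update establish almost sure convergence. Besides Kunnumkal and Topaloglu (2008), these include Powell, Ruszczyński and Topaloglu (2004), Kunnumkal and Topaloglu (2010) and Jiang and Powell (2015). The last paper argues against the Euclidean projection on the grounds that it makes little progress from a flat initial approximation. The additive term $n$ in the table quantifies this objection, and the last row shows that larger steps remove it. Sharp finite-sample results for standard Q-learning appear in Wainwright (2019) and Li et al. (2024). Shah and Xie (2018) handle continuous state spaces under smoothness assumptions by using an explicit discretization. We are not aware of an earlier upper bound for monotone Q-learning that is independent of $n$, or of a matching lower bound.

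With one action and a zero discount factor, the algorithm is projected stochastic gradient descent for isotonic regression. The least squares estimator for that problem has mean squared error of order $T^{-2/3}$ (Birgé and Massart (1993), Zhang (2002)). Kotłowski, Koolen and Malek (2016) note that the standard guarantee for projected gradient descent is vacuous when there are as many points as observations, and they prove that its regret is linear when an adversary orders the points. Kotłowski, Koolen and Malek (2017) develop other algorithms for random orders. Our results show that under independent sampling, projected gradient descent does learn, and that its worst-case mean squared error for large $n$ is exactly of order $T^{-1/2}$.

Our contributions are the following. 1) We give a pointwise error bound that holds for every problem with monotone Q-factors and does not involve $n$. The order-preserving argument of Kunnumkal and Topaloglu (2008) needs step sizes in $[0,1]$, so we use a family of cubic potential functions instead. 2) We prove a matching lower bound for every deterministic step-size sequence and every discount factor. 3) We show that averaging the iterates under a constant step size does not improve the rate.

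Section 2 describes the algorithm and states the main result. Sections 3 and 4 prove the upper and lower bounds. Section 5 considers averaging. Two lemmas on the projection are proved in a supplement.

## 2 Description of the Algorithm and the Main Result

The states are $\mathcal S=\{1,\dots,n\}$ and the set of actions $\mathcal U$ has $m$ elements. Action $u$ moves the system from $i$ to $j$ with probability $p_{ij}(u)$ at cost $g(i,u,j)\in[-1,1]$. The discount factor is $\lambda\in[0,1)$ and we let $C=1/(1-\lambda)$. The Q-factors $Q$ are the fixed point of the operator

$$[\Gamma R]^u(i)=\sum_{j}p_{ij}(u)\Big[g(i,u,j)+\lambda\min_{u'}R^{u'}(j)\Big].$$

Throughout, we assume that $Q^u\in\mathcal P$ for all $u$, where

$$\mathcal P=\{y\in\mathbb R^n:-C\le y(1)\le\dots\le y(n)\le C\}.$$

Let $\mu$ be a positive probability vector on $\mathcal S$ and write $\mu[i,k]=\sum_{j=i}^k\mu(j)$. We use the inner product $\langle y,z\rangle=\sum_i\mu(i)y(i)z(i)$, its norm $\|\cdot\|$, and the projection $\Pi$ onto $\mathcal P$ in this norm. The $i$-th unit vector is $\mathbf 1_i$. Given deterministic numbers $\eta_t\ge0$, the algorithm is shown in Figure 1.

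> 1) Choose $y_0\in\mathcal P$. Let $Q_0^u=y_0$ for all $u$ and let $t=0$.
>
> 2) Draw a pair $(i_t,u_t)$, draw $s_t$ from $p_{i_t\cdot}(u_t)$, and compute
> $$\delta_t=g(i_t,u_t,s_t)+\lambda\min_{u}Q_t^{u}(s_t)-Q_t^{u_t}(i_t).$$
>
> 3) Let $Q_{t+1}^{u_t}=\Pi\big(Q_t^{u_t}+\eta_t\delta_t\mathbf 1_{i_t}/\mu(i_t)\big)$ and $Q^u_{t+1}=Q^u_t$ for $u\ne u_t$.
>
> 4) Repeat from Step 2 with $t+1$ in place of $t$.

Figure 1: Monotone Q-learning with weights $\mu$.

For uniform $\mu$, this is the algorithm of Kunnumkal and Topaloglu (2008) with step size $\alpha_t=n\eta_t$. We always have $|\delta_t|\le2C$. Letting $\mathcal F_t$ be the history before iteration $t$, we consider two sampling assumptions.

(A.1) The vector $\mu$ is uniform, and $(i_t,u_t)$ is uniform on $\mathcal S\times\mathcal U$ and independent of $\mathcal F_t$.

(A.2) For some $q>0$ and $\rho\ge1$, we have $q\mu(i)\le\mathbb P\{(i_t,u_t)=(i,u)\mid\mathcal F_t\}\le\rho q\mu(i)$ for all $i,u,t$.

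(A.1) implies (A.2) with $q=1/m$ and $\rho=1$. (A.2) also allows the state to be drawn from $\mu$ and the action to be chosen greedily with a fixed exploration probability.

Fix $\lambda$, $\bar m\ge1$ and $\kappa\ge2$. Let $\mathcal M_n$ be the set of problems as above with $n$ states, at most $\bar m$ actions and $p_{ij}(u)\le\kappa/n$. Under (A.1), define

$$\mathcal R(n,T)=\inf_{y_0,\ \eta_0,\dots,\eta_{T-1}}\ \sup_{\mathcal M_n}\ \mathbb E\max_u\|Q_T^u-Q^u\|^2 .$$

**Theorem 1** *There exist $c>0$ depending only on $\lambda$, and $c'$ depending only on $\lambda,\bar m,\kappa$, such that for all $n,T\ge2$,*

$$c\,\min\Big\{\frac nT,\frac1{\sqrt T}\Big\}\le\mathcal R(n,T)\le c'\min\Big\{\frac nT,\frac1{\sqrt T}\Big\}(\log T)^3 .$$

*If $\lambda=0$, then the logarithmic factor can be omitted.*

We need two lemmas on a single update. Reversing the order of the states and changing signs maps $\mathcal P$ to itself. Each statement about raising a component therefore has a *mirror image* about lowering one. The first part of the next lemma is a case of the pool-adjacent-violators algorithm (Robertson, Wright and Dykstra (1988)) and a weighted form of Lemma 5 in Kunnumkal and Topaloglu (2008).

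**Lemma 2** *Let $y\in\mathcal P$, $y'=\Pi(y+\xi\mathbf 1_i/\mu(i))$ and $\ell=y'(i)$.*

1) *If $\xi\ge0$, then $\ell$ is the largest number in $[y(i),C]$ for which $\xi':=\sum_{j\ge i}\mu(j)[\ell-y(j)]^+\le\xi$. We have $y'(j)=y(j)$ for $j<i$ and $y'(j)=\max\{y(j),\ell\}$ for $j\ge i$. In particular, $\ell-y(i)\le\xi/\mu(i)$, and $\xi'=\xi$ unless $\ell=C$. The mirror image holds for $\xi\le0$.*

2) *If $z\in\mathcal P$ and $\psi$ is convex and differentiable with $\psi'(0)=0$, then*
$$\sum_j\mu(j)\big[\psi(y'(j)-z(j))-\psi(y(j)-z(j))\big]\le\xi\,\psi'(\ell-z(i)).$$

The second lemma says that, although an update can move some components far, there are few such components.

**Lemma 3** *Let $y\in\mathcal P$ and $a>0$. For each $i$, let $y^\uparrow(i)$ and $y^\downarrow(i)$ be the values of $\ell$ in Lemma 2 for $\xi=a$ and $\xi=-a$. The following statements and their mirror images hold.*

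1) *For $z\in\mathbb R$ and $s>0$, we have $\mu\{i:y(i)\le z-s,\ y^\uparrow(i)\ge z\}\le a/s$.*

2) *For $s>0$, we have $\mu\{i:y^\uparrow(i)-y(i)\ge s\}\le8Ca/s^2$.*

3) *Assume that $C=1$, $a\le1$, $\bar z\ge-1$, $k\in\mathcal S$ and $0<\vartheta\le1/4$. With $\psi(x)=([x]^+)^3$, we have*
$$\sum_{i\le k}\mu(i)\big[\psi'(y^\uparrow(i)-\bar z)-\psi'(y^\downarrow(i)-\bar z)\big]\le54\vartheta\sum_{i\le k}\mu(i)\psi(y(i)-\bar z)+\frac{8a}{\vartheta}\log\frac4a .$$

Both lemmas are proved in the supplement.

We record two consequences under (A.1). Let $H_t=|Q_{t+1}^{u_t}(i_t)-Q_t^{u_t}(i_t)|$ and

$$h_t=\min\{n\eta_t,\sqrt{\eta_t}\},\qquad w_t=\max\{1/n,\sqrt{\eta_t}\},\qquad v_t=\eta_th_t=h_t^2w_t .$$

One can think of $h_t$ and $w_t$ as the typical height and width of an update. Lemma 2 gives $H_t\le2Cn\eta_t$, and Lemma 3 with $a=2C\eta_t$ gives $\mathbb P\{H_t\ge s\}\le32C^2\eta_t/s^2$. Together, these yield the first inequality below. Integrating it over $s$ yields the second, for any event $E$ and with $c_1=48C^2$:

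$$\mathbb P\{H_t\ge s\}\le(6Ch_t/s)^2,\qquad 4C\eta_t\,\mathbb E\{H_t\mathbf 1_E\}\le c_1v_t\sqrt{\mathbb P(E)}.\tag{1}$$

Part 2 of Lemma 2 with $\psi(x)=x^2$ shows that, on every sample path and for every $z\in\mathcal P$,

$$\|Q_{t+1}^{u_t}-z\|^2-\|Q_t^{u_t}-z\|^2\le2\eta_t\delta_t\big[Q_t^{u_t}(i_t)-z(i_t)\big]+4C\eta_tH_t.\tag{2}$$

The usual inequality for projected gradient descent (Zinkevich (2003)) has a last term of order $n\eta_t^2$. By (1), the last term in (2) has mean at most $c_1\eta_t^{3/2}$ for every $n$.

## 3 Convergence Analysis

Inequality (2) is not enough when $\lambda>0$, because $\Gamma$ contracts in the max norm. We therefore prove a pointwise bound. For $\theta>0$, let

$$b_+^u(i)=\min_{k\ge i}\Big\{Q^u(k)-Q^u(i)+C\Big(\frac{\theta}{\mu[i,k]}\Big)^{1/3}\Big\},\qquad b_-^u(i)=\min_{k\le i}\Big\{Q^u(i)-Q^u(k)+C\Big(\frac{\theta}{\mu[k,i]}\Big)^{1/3}\Big\},$$

$$b(i)=\min\Big\{2C,\ \max_u\max\{b_+^u(i),b_-^u(i)\}\Big\},\qquad\beta=\max_{i,u}\sum_jp_{ij}(u)\,b(j).$$

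Error bands of this form, with exponent $1/2$ in place of $1/3$, are known for isotonic least squares (Yang and Barber (2019)). The proof below combines Lemma 3 with a shrinking barrier in the spirit of Tsitsiklis (1994) and an exponential drift argument in the spirit of Hajek (1982).

**Proposition 4** *Assume that (A.2) holds and $\eta_t\le\eta$ for $t<T$, where $0<\eta\le1/2$. Let $\nu\in(0,1)$ and $\theta=c_0\rho^2\eta\log(4mT/(\eta\nu))$, where $c_0$ is a sufficiently large absolute constant. With probability at least $1-\nu$, for all $t\le T$, $i$ and $u$,*

$$|Q_t^u(i)-Q^u(i)|\le b(i)+\frac{\lambda\beta}{1-\lambda}+2C\exp\Big(-\frac{(1-\lambda)q}{2}\sum_{t'<t}\eta_{t'}\Big).$$

**Proof** We divide all costs and Q-factors by $C$, so that the bounds in $\mathcal P$ are $\pm1$ and $|\delta_t|\le2$. Define

$$\pi_0=1,\qquad\pi_{t+1}=\frac{1+\lambda q\eta_t}{1+q\eta_t}\,\pi_t,\qquad D_t=\frac{\lambda\beta}{1-\lambda}+2\pi_t,\qquad\gamma_t=D_{t+1}-\lambda(D_t+\beta).$$

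Then $\gamma_t=2(\pi_{t+1}-\lambda\pi_t)\ge0$ and $D_t-D_{t+1}=q\eta_t\gamma_t$. Also, $\pi_t$ is at most the exponential in the statement.

Call $k$ an *anchor* if the interval $(\mu[1,k-1],\mu[1,k]]$ contains a multiple of $\eta$. There are at most $1/\eta$ anchors, and any run of consecutive states without an anchor has mass less than $\eta$. With $\psi(x)=([x]^+)^3$, each action $u$ and anchor $k$ give the two potentials

$$\Phi_t=\sum_{j\le k}\mu(j)\,\psi\big(Q_t^u(j)-Q^u(k)-D_t\big),\qquad\sum_{j\ge k}\mu(j)\,\psi\big(Q^u(k)-D_t-Q_t^u(j)\big).$$

All potentials vanish at $t=0$, since $D_0\ge2$. Let $t^*$ be the first time that one of them exceeds $\theta/2$. We claim that

$$|Q_t^u(i)-Q^u(i)|\le D_t+b(i)\qquad\text{for all } t<t^*,\ i,\ u.\tag{3}$$

Fix $k\ge i$. If $\mu[i,k]\ge2\eta$, then the last anchor $k'$ in $[i,k]$ satisfies $\mu[i,k']\ge\mu[i,k]/2$. Since $Q_t^u$ is monotone, we have $\mu[i,k']\,\psi(Q_t^u(i)-Q^u(k')-D_t)\le\theta/2$. Hence

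$$Q_t^u(i)\le Q^u(k)+D_t+(\theta/\mu[i,k])^{1/3}.$$

If $\mu[i,k]<2\eta$, then this inequality is trivial because $\theta\ge16\eta$. Minimizing over $k$ and using the mirror image proves (3). It remains to show that $\mathbb P\{t^*\le T\}\le\nu$.

Fix $u$ and an anchor $k$. We condition on $\mathcal F_t$ and assume that $t<t^*$. Let $y=Q_t^u$, $\bar z=Q^u(k)+D_{t+1}$ and $x(i)=y(i)-\bar z$. With $a=2\eta$ in Lemma 3, let $\omega(i)=\psi'(y^\uparrow(i)-\bar z)-\psi'(y^\downarrow(i)-\bar z)$, and put

$$F=\sum_{i\le k}\mu(i)\psi(x(i)),\qquad F'=\sum_{i\le k}\mu(i)\psi'(x(i)),\qquad\Omega=\sum_{i\le k}\mu(i)\omega(i).$$

The convexity of $\psi$ and part 3 of Lemma 3 with $\vartheta=1/(108\rho)$ give

$$\Phi_t\le F\le\Phi_t+q\eta_t\gamma_tF',\qquad2\rho\Omega\le F+B_0,\tag{4}$$

where $B_0=3456\rho^2\eta\log(2/\eta)$. Next, we show that

$$\Phi_{t+1}\le F+Z,\qquad\text{where } Z=\mathbf 1\{u_t=u,\ i_t\le k\}\,\eta_t\big[\delta_t\psi'(x(i_t))+2\omega(i_t)\big].\tag{5}$$

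If the indicator is zero, then no component $j\le k$ increases, and (5) holds. Otherwise, every component that changes ends at $\ell=Q_{t+1}^u(i_t)$, so that

$$\Phi_{t+1}-F\le\psi'(\ell-\bar z)\sum_{j\le k}\mu(j)\,[Q_{t+1}^u(j)-y(j)].$$

By Lemma 2, the sum is at most $\eta_t\delta_t$ unless $\ell=-1$, in which case $\psi'(\ell-\bar z)=0$. Thus $\Phi_{t+1}-F\le\eta_t\delta_t\psi'(\ell-\bar z)$. Both $\ell$ and $y(i_t)$ lie in $[y^\downarrow(i_t),y^\uparrow(i_t)]$, and (5) follows.

By (3), we have $\|\Gamma Q_t-Q\|_\infty\le\lambda(D_t+\beta)$. Given $(i_t,u_t)=(i,u)$ with $i\le k$, the mean of $\delta_t$ is therefore at most $-x(i)-\gamma_t$, which is negative whenever $\psi'(x(i))>0$. Using (A.2) and (4), we obtain

$$\mathbb E\{Z\mid\mathcal F_t\}\le q\eta_t[-3F-\gamma_tF'+2\rho\Omega]\le q\eta_t[-2F-\gamma_tF'+B_0].$$

All arguments of $\psi$ are at most 2, so that $\psi'\le12$, $\omega\le12$ and $(\psi')^2\le18\psi$. Hence $|Z|\le48\eta$ and

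$$\mathbb E\{Z^2\mid\mathcal F_t\}\le8\rho q\eta_t^2[18F+12\Omega]\le192\rho\eta\,q\eta_t[F+B_0].$$

Let $\zeta=1/(192\rho\eta)$. We use $e^x\le1+x+x^2$ for $|x|\le1$, and then (4), to get

$$\mathbb E\{e^{\zeta\Phi_{t+1}}\mid\mathcal F_t\}\le e^{\zeta F+\zeta q\eta_t(2B_0-F-\gamma_tF')}\le e^{\zeta[(1-q\eta_t)\Phi_t+2q\eta_tB_0]}\le e^{\zeta\Phi_t}+e^{2\zeta B_0}.$$

It follows that $\mathbb E\,e^{\zeta\Phi_{\min\{t^*,T\}}}\le2Te^{2\zeta B_0}$. The same bound holds for the mirror potentials. Markov's inequality and a union bound give $\mathbb P\{t^*\le T\}\le(4mT/\eta)\,e^{\zeta(2B_0-\theta/2)}$, which is at most $\nu$ for $c_0=15{,}000$. □

Proposition 4 places no condition on the transition probabilities. Either of two natural conditions makes the bound explicit.

**Corollary 5** *Let $\kappa\ge1$.*

1) *We have $\|b\|\le5C(m\theta)^{1/4}$. If $p_{ij}(u)\le\kappa\mu(j)$ for all $i,j,u$, then $\beta\le5C(\kappa m\theta)^{1/4}$.*

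2) *Assume that $Q^u(i+1)-Q^u(i)\le\kappa C/n$ for all $i<n$ and $u$. Let $\mu$ put mass $1/(2n)$ on every state and an additional $1/4$ on each of the states $1$ and $n$. Then $\beta\le\max_ib(i)\le4C(\kappa\theta)^{1/4}$.*

**Proof** We again scale so that $C=1$. For $s\le1$, divide $[-1,1]$ into at most $3/s$ intervals of length at most $s$. The states at which $Q^u$ falls in one such interval are consecutive. Let $k$ be the last of them. Any such state with $\mu[i,k]\ge\theta/s^3$ has $b_+^u(i)\le2s$, and the others have total mass less than $\theta/s^3$. Summing over intervals, actions and the two signs gives $\mu\{b>2s\}\le6m\theta/s^4$. Thus, for any probability vector $p\le\kappa\mu$,

$$\sum_jp(j)\,b(j)^2\le\int_0^\infty\min\{1,96\kappa m\theta/z^2\}\,dz\le20\sqrt{\kappa m\theta}.$$

This proves part 1.

For part 2, let $a=(\theta/\kappa^3)^{1/4}$. If $a>1/2$, then the claimed bound exceeds 2. Otherwise, $k=\min\{n,i+\lfloor an\rfloor\}$ satisfies $\mu[i,k]\ge a/2$, so that $b_+^u(i)\le\kappa a+(2\theta/a)^{1/3}\le4(\kappa\theta)^{1/4}$. The bound on $b_-^u$ is the mirror image. □

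Part 2 covers the single-product batch service problem of Kunnumkal and Topaloglu (2008). Once its costs are scaled to $[0,1]$, one more waiting product raises the one-period cost by at most $1/(n-1)$ and the successor state by at most one. Value iteration then gives the hypothesis with $\kappa=2$. We obtain a max-norm bound on the scaled Q-factors that depends on neither the service capacity nor the arrival distribution.

For small $n$, we use a smooth surrogate for the max norm, a device that also appears in Chen et al. (2020).

**Proposition 6** *Assume that (A.1) holds and $\eta_t=\eta$, with $0<\alpha=n\eta\le1$. Then*

$$\mathbb E\|Q_T-Q\|_\infty^2\le8C^2e^{-(1-\lambda)\eta T/m}+3C^2\alpha B_1^2,\qquad\text{where } B_1=\frac{31+\log(3nm)}{1-\lambda}.$$

**Proof** Scale so that $C=1$. Let $e_t=Q_t-Q$, $\zeta=\alpha^{-1/2}$, $\Phi_t=\sum_{i,u}\cosh(\zeta e_t^u(i))$ and $L_t=\log(3\Phi_t)$. Then $\zeta\|e_t\|_\infty\le L_t$. Write $x=\zeta e_t^{u_t}(i_t)$. Since $H_t\le2\alpha$, part 2 of Lemma 2 gives

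$$\Phi_{t+1}-\Phi_t\le\alpha\zeta\delta_t\sinh x+30\alpha\cosh x.$$

We have $x\sinh x\ge\cosh x\log\cosh x-1$. By Jensen's inequality, the sum of $x\sinh x$ over all state-action pairs is thus at least $\Phi_t[L_t-\log(3nm)-1]$. Since $\zeta\|\Gamma Q_t-Q\|_\infty\le\lambda L_t$, we obtain

$$\mathbb E\{\Phi_{t+1}\mid\mathcal F_t\}\le\Phi_t\,[1+a(B_1-L_t)],\qquad\text{where } a=(1-\lambda)\eta/m .$$

The function $(\log x)^2$ is concave on $[3,\infty)$, so that

$$\mathbb E\{L_{t+1}^2\mid\mathcal F_t\}\le[(1-a)L_t+aB_1]^2\le(1-a)L_t^2+aB_1^2.$$

Iterating and using $\alpha L_0^2\le8+2\alpha B_1^2$ gives the result. □

The same proof applies to standard Q-learning, for which the first inequality follows from convexity alone.

**Proof of the upper bound in Theorem 1** Take the constant value $\eta=2\bar m\log T/((1-\lambda)T)$. By enlarging $c'$, we may assume that $T$ is large enough that $\eta\le T^{-1/2}\le1/2$. Proposition 4 with $\nu=1/T$ and part 1 of Corollary 5 give $\mathcal R(n,T)=O(T^{-1/2}\log T)$. If $n\le\sqrt T$, then $n\eta\le1$, and Proposition 6 gives $\mathcal R(n,T)=O(n(\log T)^3/T)$.

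If $\lambda=0$, then (1) and (2) show that $V_t=\sum_u\mathbb E\|Q_t^u-Q^u\|^2$ satisfies

$$V_{t+1}\le(1-2\eta_t/m)V_t+c_1v_t.\tag{6}$$

With $\eta_t=\bar m/(t+2)$, this gives $(t+1)(t+2)V_{t+1}\le t(t+1)V_t+c_1\bar m^2\min\{n,\sqrt{t+2}\}$. Summing over $t<T$ completes the proof. □

## 4 A Lower Bound for All Step Sizes

In this section, (A.1) holds and $n\ge2$. We use problems with a single action. Let $\sigma(j)=-1/2$ for $j\le\lfloor n/2\rfloor$ and $\sigma(j)=1/2$ otherwise. From any state, the successor falls in each of these two halves with probability $1/2$ and is uniform within the half. Thus $p_{ij}\le2/n$. For a nondecreasing $f:\mathcal S\to[-1/4,1/4]$, let

$$g(i,j)=f(i)-\lambda f(j)+\sigma(j).$$

This problem belongs to $\mathcal M_n$, and its vector of Q-factors is $f$.

Write $y_t$ for the iterates, $e_t=y_t-f$ and $V_t=\mathbb E\|e_t\|^2$. Let $V_t^*$ be the supremum of $V_t$ over $f$. We have

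$$\delta_t=\sigma_t+d_t,\qquad\sigma_t=\sigma(s_t),\qquad d_t=\lambda e_t(s_t)-e_t(i_t),\qquad\mathbb E\,d_t^2\le9V_t.\tag{7}$$

The variables $\sigma_t$ have mean zero and are independent of each other and of the whole sequence $\{i_t\}$. Also, $\sigma_t$ is independent of $(\mathcal F_t,i_t)$.

We study a final window of iterations $t_0\le t<T$. Sums over $t$ run over this window, and we let

$$\tau=\sum_t\eta_t,\qquad r^2=\sum_tv_t\le\tau^{3/2}.$$

The next lemma shows that an accurate final iterate forces accuracy throughout the window.

**Lemma 7** *If $\tau\le1/24$, then $\max_{t_0\le t\le T}V_t\le4V_T+32c_1r^2$.*

**Proof** Let $\bar V$ be this maximum and $X=\max_{t_0\le t\le T}\mathbb E\|y_t-y_{t_0}\|^2$. Using (2) with $z=y_{t_0}$, together with (1) and (7), we get

$$X\le6\tau\sqrt{\bar VX}+c_1r^2\le X/2+18\tau^2\bar V+c_1r^2.$$

By the triangle inequality, $\bar V\le2V_T+8X\le2V_T+288\tau^2\bar V+16c_1r^2$. Since $288\tau^2\le1/2$, the result follows. □

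The main step shows that the window creates an error of order $r$.

**Proposition 8** *There exist $\tau_0\in(0,1/24]$ and $c_3>0$, depending only on $\lambda$, such that $\tau\le\tau_0$ implies $V_T^*\ge c_3r^2$.*

**Proof** Assume that $r>0$. Let

$$c_2=4+32c_1,\qquad A=(2048c_2)^2,\qquad L=8Ac_2,\qquad B=\sqrt{66L}.$$

Below, we take $K$ large in terms of these constants, and then $\tau_0$ small in terms of $K$ and these constants. Note that $r$ is small when $\tau_0$ is. For the $f$ that we choose, we may assume that $V_T\le r^2$, since otherwise there is nothing to prove. Lemma 7 then gives

$$V_t\le c_2r^2\qquad\text{for } t_0\le t\le T.\tag{8}$$

Call iteration $t$ *large* if $h_t\ge Br$, and *small* otherwise. Since $v_t=h_t^2w_t$, we have $\sum_{t\text{ large}}w_t\le1/B^2$. We consider two cases.

**Case 1** – Assume that $\sum_{t\text{ large}}v_t\ge r^2/A$. We show that the noise from the large iterations is still visible in $y_T$. Let $f(i)=i/(4n)$. For each large $t$, define

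$$\Psi_t(j)=\big[Lh_t-|j-i_t|/(8n)\big]^+.$$

The support of $\Psi_t$ has at most $17nLw_t$ states, so that $\|\Psi_t\|^2\le17L^3v_t$.

Rank the large iterations by decreasing $h_t$, breaking ties by time. Let $\chi_t=1$ if the support of $\Psi_t$ meets the support of no higher-ranked $\Psi_{t'}$, and $\chi_t=0$ otherwise. A meeting requires $|i_t-i_{t'}|<16nLh_{t'}$, which has probability at most $33Lw_{t'}$. Hence $\mathbb P\{\chi_t=1\}\ge1-33L/B^2=1/2$. Put

$$\Psi=\sum_{t\text{ large}}2\sigma_t\chi_t\Psi_t .$$

The nonzero terms have disjoint supports. Therefore $|\Psi(j+1)-\Psi(j)|\le1/(4n)$ and $|\Psi|\le L\sqrt{\tau_0}\le1/2$, which shows that $f+\Psi\in\mathcal P$. We also have

$$\|\Psi\|^2\le17L^3r^2,\qquad\mathbb E\,\Psi(i_t)^2\le L^2h_t^2+17L^3r^2.\tag{9}$$

Since (2) holds on every sample path, we may sum it with $z=f+\Psi$, although $\Psi$ depends on the whole window. The independence of the signs gives $\mathbb E\langle e_{t_0},\Psi\rangle=0$. Thus, by (1), (7) and (8),

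$$2\,\mathbb E\langle e_T,\Psi\rangle\ge2\sum_t\eta_t\mathbb E\{\delta_t\Psi(i_t)\}-V_{t_0}-6\tau c_2r^2-c_1r^2\ge2\sum_t\eta_t\mathbb E\{\delta_t\Psi(i_t)\}-2c_2r^2.$$

We split $\delta_t$ as in (7). The quantity $\mathbb E\{\sigma_t\Psi(i_t)\}$ is zero for small $t$ and at least $Lh_t/4$ for large $t$. These terms contribute at least $Lr^2/(2A)=4c_2r^2$ to the right side. By (7)–(9), the terms with $d_t$ contribute at most $6\sqrt{c_2}\,(Lr+5L^{3/2}\tau)\,r^2$ in absolute value, which is at most $c_2r^2$ for small $\tau_0$.

We conclude that $2\,\mathbb E\langle e_T,\Psi\rangle\ge c_2r^2$. The Cauchy–Schwarz inequality and (9) give $V_T\ge c_2^2r^2/(68L^3)$.

**Case 2** – Assume that $\sum_{t\text{ large}}v_t<r^2/A$. We show that the small iterations distort a staircase. Let $k=\lceil Krn\rceil$, which is at most $n$ for small $\tau_0$, and let $\Delta=k/(4n)\ge Kr/4$. Divide $\mathcal S$ into consecutive blocks of $k$ states, the last of which may be shorter. Define

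$$f(i)=\Delta\Big\lfloor\frac{i-1}{k}\Big\rfloor,\qquad\phi(i)=\frac{i-(\text{midpoint of the block of } i)}{4n}.\tag{10}$$

Then $|\phi|\le Kr/8\le1/8$, and $f+\phi$ increases by at least $1/(4n)$ from each state to the next. On each block, $\phi$ is increasing with sum zero and $f$ is constant. Chebyshev's sum inequality therefore gives

$$\langle\phi,y-f\rangle\ge0\qquad\text{for all } y\in\mathcal P.\tag{11}$$

For a real number $z$ at distance $x$ from the set of values of $f$, let

$$W(z)=\begin{cases}Ax^2/2&\text{if } x\le\Delta/4\\ A\Delta^2/16-A([\Delta/2-x]^+)^2/2&\text{otherwise.}\end{cases}$$

Then $0\le W(z)\le Ax^2/2$. The derivative $W'$ is $A$-Lipschitz and vanishes at $\pm C$ and at the values of $f$. Our potential is

$$\Phi(y)=\langle\phi,y-f\rangle-\tfrac12\|y-f\|^2+\frac1n\sum_iW(y(i)).$$

Its partial derivative in $y(i)$ is $G(i,y(i))/n$, where $G(i,z)=f(i)+\phi(i)-z+W'(z)$. This function has the following properties.

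(G.1) We have $G(j,z)-G(i,z)\ge(j-i)/(4n)$ for $j\ge i$.

(G.2) The function $G(i,\cdot)$ is $2A$-Lipschitz, and its slope is at least $A/2$ within distance $\Delta/4$ of $f(i)$.

(G.3) We have $G(i,C)\le0\le G(i,-C)$.

Consider one iteration, and write $y=y_t$, $i=i_t$, $\xi=\eta_t\delta_t$ and $\ell=y_{t+1}(i)$. We treat $\xi\ge0$, the other case being the mirror image. Equip the set $\mathcal D=\{(j,z):j\ge i,\ y(j)\le z\le\ell\}$ with the product of $\mu$ and Lebesgue measure. By Lemma 2, $\mathcal D$ has measure $\xi'$ and $\Phi(y_{t+1})-\Phi(y_t)=\int_{\mathcal D}G$.

For $z\in[y(i),\ell]$, (G.2) gives $G(i,z)\ge G(i,y(i))-2AH_t$. If $\xi'<\xi$, then $\ell=C$, and (G.3) shows that this lower bound is nonpositive. In either case, using (G.1),

$$\Phi(y_{t+1})-\Phi(y_t)\ge\xi G(i,y(i))-2A|\xi|H_t+\int_{\mathcal D}\frac{|j-i|}{4n}.\tag{12}$$

We improve this on the event $E_t=\{|e_t(i_t)|\le\Delta/8,\ H_t\le\Delta/8,\ |\delta_t|\ge1/4\}$. There we have $\ell<C$, so that $\xi'=\xi\ge\eta_t/4$. By (G.1) and (G.2),

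$$\Phi(y_{t+1})-\Phi(y_t)-\xi G(i,y(i))\ge\int_{\mathcal D}\Big[\frac{j-i}{4n}+\frac A2\,(z-y(i))\Big].$$

Let $a=\sqrt A\,h_t/32$. The integrand is nonnegative, and the set on which it is at most $a$ has measure at most

$$\Big(4a+\frac1n\Big)\frac{2a}{A}\le\frac{h_t^2}{128}+\frac{h_t}{16n}\le\frac{\eta_t}{8}.$$

The rest of $\mathcal D$ has measure at least $\eta_t/8$. Therefore

$$\Phi(y_{t+1})-\Phi(y_t)\ge\xi G(i,y(i))+\sqrt A\,v_t/256\qquad\text{on } E_t.\tag{13}$$

For small $t$, (1), (7) and (8) give

$$\mathbb P(E_t^c)\le1024c_2/K^2+(192CB/K)^2+144c_2r^2\le1/A^2,$$

once $K$ is large and $\tau_0$ is small. For such $t$, we use (13) on $E_t$ and (12) on its complement. By (1), the terms other than $\xi G(i,y(i))$ then have mean at least $(\sqrt A/512-c_1)v_t$. For large $t$, we use (12), and these terms have mean at least $-Ac_1v_t$. Finally, $|G(i,y_t(i))|\le2A|e_t(i)|+Kr$, so that (7) and (8) give

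$$\Big|\sum_t\eta_t\mathbb E\{\delta_tG(i_t,y_t(i_t))\}\Big|\le3\tau\sqrt{c_2}\,(2A\sqrt{c_2}+K)\,r^2\le c_1r^2$$

for small $\tau_0$. The small iterations account for at least half of $r^2$. Summing over the window, we obtain

$$\mathbb E\,\Phi(y_T)-\mathbb E\,\Phi(y_{t_0})\ge(\sqrt A/1024-3c_1)\,r^2=(2c_2-3c_1)\,r^2.$$

By (8) and (11), $\mathbb E\,\Phi(y_{t_0})\ge-c_2r^2/2$. Hence

$$r^2\le\mathbb E\,\Phi(y_T)\le Kr\sqrt{V_T}+AV_T\le(K+A)\,r\sqrt{V_T},$$

which gives $V_T\ge r^2/(K+A)^2$. □

**Proof of the lower bound in Theorem 1** Let $t_0\in\{0,\dots,T\}$ be the smallest index for which $\tau\le\tau_0$. Lemma 7 and Proposition 8 imply that

$$V_T^*\ge c_3r^2,\qquad V_{t_0}^*\le(4+32c_1/c_3)\,V_T^*.$$

Thus it suffices to bound either $V_{t_0}^*$ below by a constant, or $r^2$ below by a multiple of $\min\{n/T,T^{-1/2}\}$. We consider three cases.

**Case 1** – Assume that $t_0=0$. One of the constant vectors $f=\pm1/4$ gives $V_0\ge1/16$.

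**Case 2** – Assume that $t_0>0$ and $\eta_{t_0-1}\le\tau_0/2$. Then $\tau>\tau_0/2$. The iterations with $\eta_t\ge\tau_0/(4T)$ contribute at least $\tau_0/4$ to $\tau$. Hence $r^2\ge(\tau_0/4)^2\min\{n/T,T^{-1/2}\}$.

**Case 3** – Assume that $t_0>0$ and $\eta_{t_0-1}>\tau_0/2$. Take $f=0$, and condition on $y_{t_0-1}$ and $i=i_{t_0-1}$. Draw one successor state from each half of $\mathcal S$, and let $y^+$ and $y^-$ be the resulting values of $y_{t_0}$. Since $y_{t_0-1}$ is monotone, the two values of $\delta_{t_0-1}$ differ by at least 1.

If both $|y^+(i)|$ and $|y^-(i)|$ are less than $C$, then Lemma 2 shows that the averages of $y^+$ and $y^-$ over $\mathcal S$ differ by at least $\tau_0/2$. This gives $\|y^+\|^2+\|y^-\|^2\ge\tau_0^2/8$. Otherwise, monotonicity shows that this sum is at least $\min\{i,n+1-i\}/n$. In both cases, the sum is at least the product of the two bounds. The second bound has mean at least $1/4$, so that $V_{t_0}\ge\tau_0^2/64$. □

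If the step sizes $\alpha_t=n\eta_t$ are restricted to $[0,1]$ and $T\le\tau_0n$, then $t_0=0$ and the worst-case error is bounded below by a constant. Conversely, the constant step size that we used for the upper bound lies in $[0,1]$ once $T$ exceeds a multiple of $n\log n$. Together with Theorem 1, this proves the last two rows of the table in the introduction, for all $\varepsilon$ below a constant that depends on $\lambda$.

## 5 Averaging the Iterates

Averaging is the usual way to reduce the error of a stochastic approximation method with a constant step size. We show that it does not improve the rate here, because the error has a systematic direction.

**Proposition 9** *There exist absolute constants $\bar\eta,c>0$ with the following property. Assume that (A.1) holds, $\lambda=0$, $\eta_t=\eta\in(0,\bar\eta]$ and $n\ge\eta^{-1/2}$. Let $t_1=\lceil\eta^{-1}\log\eta^{-1}\rceil$. For one of the problems in Section 4, every average $\bar y$ of $y_{2t_1},\dots,y_T$ with deterministic nonnegative weights satisfies*

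$$\|\mathbb E\,\bar y-f\|^2\ge c\sqrt\eta\ge c/\sqrt T.$$

**Proof** Here $C=1$, $c_1=48$ and $v_t=\eta^{3/2}$. Define $f$ and $\phi$ by (10) with $r=\eta^{1/4}$ and a large absolute constant $K$. Take $\bar\eta$ small enough that $Kr\le1/4$. By (6), $V_t\le25r^2$ for $t\ge t_1$.

We use the potential $\Phi$ of Section 4 with $W=0$. Then $G(i,\cdot)$ is 1-Lipschitz, so that (12) holds with 1 in place of $2A$. The first term on its right side has mean $\eta\,\mathbb E\langle-e_t,\phi-e_t\rangle\ge-\eta\,\mathbb E\,\Phi(y_t)$. By (1), the second has mean at least $-24\eta^{3/2}$.

To bound the third term, let $s=2^{-15}\sqrt\eta$ and consider the event $E=\{|e_t(i_t)|\le\sqrt Kr,\ H_t\le s\}$. On $E$, the set $\mathcal D$ has measure at least $\eta/4$ and height at most $s$. The part of $\mathcal D$ with $|j-i|/n\le2^{11}\sqrt\eta$ has measure at most $(2^{11}\sqrt\eta+1/n)s\le\eta/8$. The third term is therefore at least $64\eta^{3/2}$ on $E$.

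For $t\ge t_1$, the first condition in $E$ fails with probability at most $25/K$. Suppose that only the second fails. Then the updated component reaches some multiple of $s/2$ from a distance between $s/2$ and $s$. This multiple lies within $\sqrt Kr+s$ of one of the at most $2/(Kr)$ values of $f$, which leaves at most $18/(\sqrt Ks)$ possibilities. By part 1 of Lemma 3 and its mirror image, each has probability at most $8\eta/s$. Hence

$$\mathbb P(E^c)\le25/K+144\cdot2^{30}/\sqrt K\le1/2$$

for large $K$. We obtain

$$\mathbb E\,\Phi(y_{t+1})\ge(1-\eta)\,\mathbb E\,\Phi(y_t)+8\eta^{3/2}\qquad\text{for } t\ge t_1.$$

By (11), $\mathbb E\,\Phi(y_{t_1})\ge-13\sqrt\eta$. Since $(1-\eta)^{t_1}\le\eta$, we have $\langle\phi,\mathbb E\,y_t-f\rangle\ge\mathbb E\,\Phi(y_t)\ge\sqrt\eta$ for all $t\ge2t_1$. This linear inequality passes to $\bar y$. The result follows from $\|\phi\|\le K\eta^{1/4}$ and $T\ge1/\eta$. □

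## 6 Conclusions

We determined how the worst-case error of the monotone Q-learning algorithm depends on the numbers of states and samples. For $n\le\sqrt T$, the projection improves on standard Q-learning by at most constant and logarithmic factors. For larger $n$, it makes the error independent of the number of states, at the rate $T^{-1/4}$ rather than the rate $T^{-1/3}$ of isotonic least squares.

Several questions remain. Our lower bound concerns step sizes that are fixed in advance and common to all states, so it does not cover rules based on visit counts. Our upper bound does not cover sampling along a single trajectory. We also have not optimized the dependence on the discount factor or the number of actions, and a logarithmic gap remains when $\lambda>0$.

## 7 Supplement

**Proof of Lemma 2** By symmetry, assume that $\xi\ge0$. Define $\ell$, $\xi'$ and $y'$ by the formulas in part 1. Then $y'\in\mathcal P$, and $\xi'=\xi$ unless $\ell=C$. Every component $j$ that changes satisfies $j\ge i$ and $y'(j)=\ell$. Let $\hat y=y+\xi\mathbf 1_i/\mu(i)$. For any $z\in\mathcal P$, we have

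$$\langle y'-\hat y,z-y'\rangle=\sum_{j\ge i}\mu(j)[y'(j)-y(j)][z(j)-\ell]-\xi[z(i)-\ell]\ge(\xi'-\xi)[z(i)-\ell]\ge0 .$$

This inequality characterizes the projection, so that $y'=\Pi\hat y$.

By convexity, the left side in part 2 is at most

$$\sum_{j\ge i}\mu(j)[y'(j)-y(j)]\,\psi'(\ell-z(j))\le\xi'\psi'(\ell-z(i)).$$

If $\xi'<\xi$, then $\ell=C\ge z(i)$, so that $\psi'(\ell-z(i))\ge0$. We may therefore replace $\xi'$ by $\xi$. □

**Proof of Lemma 3** Let $I$ be the set in part 1, which we may assume is nonempty, and let $i$ be its smallest element. The update at $i$ with $\xi=a$ raises every component in $I$ to at least $z$, and hence by at least $s$. Lemma 2 gives $s\mu(I)\le a$.

If $y^\uparrow(i)-y(i)\ge s$, then the interval $[y(i)+s/2,\,y(i)+s]$ contains one of the levels $-C+js/2$ with $1\le j\le4C/s$. Applying part 1 to each of these levels, with $s/2$ in place of $s$, proves part 2.

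For part 3, let $x(i)=y(i)-\bar z$. Since $y^\uparrow(i)-\bar z\le2$, we have

$$\sum_{i\le k}\mu(i)\big[\psi'(y^\uparrow(i)-\bar z)-\psi'(x(i))\big]=\sum_{i\le k}\mu(i)\int_0^26z\,\mathbf 1\{x(i)<z\le y^\uparrow(i)-\bar z\}\,dz .$$

We split the pairs $(i,z)$ into three groups.

1) The pairs with $z\le\sqrt a$ contribute at most $3a$.

2) By part 1, the pairs with $z>\sqrt a$ and $x(i)\le z-\vartheta z^2$ contribute at most
$$\int_{\sqrt a}^26z\,\frac{a}{\vartheta z^2}\,dz=\frac{3a}{\vartheta}\log\frac4a .$$

3) The remaining pairs satisfy $z/2\le z-\vartheta z^2<x(i)<z$. Thus $z<2x(i)$ and $z-x(i)<4\vartheta x(i)^2$, so the integral for state $i$ is at most $48\vartheta\psi(x(i))$.

The difference $\psi'(x(i))-\psi'(y^\downarrow(i)-\bar z)$ has the same representation with the indicator of $\{y^\downarrow(i)-\bar z\le z<x(i)\}$. The pairs with $z\le\sqrt a$, and those with $z>\sqrt a$ and $x(i)\ge z+\vartheta z^2$, obey the first two bounds above, the latter by the mirror image of part 1. The remaining pairs satisfy $x(i)-\vartheta x(i)^2<z<x(i)$, so the integral for state $i$ is at most $6\vartheta\psi(x(i))$. Adding the six contributions and using $6a\le(2a/\vartheta)\log(4/a)$ completes the proof. □
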